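\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title{The Saturation Order of Weak Super Greedy Algorithms\\ under the Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an orthonormal basis the Weak Greedy Algorithm realizes every rate of best approximation, whatever the weakness parameter $t$. We show that an arbitrarily small perturbation of the basis destroys this property, and we determine which rates survive. There is an explicit exponent $p(t)$ with the following meaning. For dictionaries with a small restricted isometry constant, the Weak Greedy and Weak Super Greedy Algorithms satisfy a Lebesgue-type inequality of every order $p<p(t)$. For $p>p(t)$ their error may stay above $cm^{-p}$, even for a finite combination of elements of an almost orthonormal Riesz basis. In particular, the optimal rate on $A_1(\D)$ holds for $t>1/2$ and fails for $t<1/2$. The barrier disappears if the number of elements selected per iteration grows geometrically, and it persists if that number is negligible compared with the number already selected.
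\end{abstract}

\section{Introduction. Weak Super Greedy Algorithm}

This paper continues the study of super greedy algorithms begun by Liu and Temlyakov \cite{LT1,LT2}. Such algorithms select several dictionary elements at each iteration. The orthogonal version attains the optimal rate for incoherent dictionaries, but it recomputes all coefficients at every iteration. The cheaper version projects only onto the elements just selected. We find how well the cheaper version performs under the restricted isometry property. The answer is new already when one element is selected at a time.

Let $H$ be a real Hilbert space and let $\D$ be a dictionary, that is, a set of unit vectors with dense span. Write $M(\D)$ for the supremum of $|\ip{g}{g'}|$ over distinct $g,g'\in\D$, and $A_1(\D)$ for the closed convex hull of $\D\cup(-\D)$. Let $\sigma_k(f)$ be the error of best $k$-term approximation, with $\sigma_0(f):=\|f\|$. For $f\in A_1(\D)$ one has $\sigma_k(f)\le k^{-1/2}$ (see \cite{DT}). The dictionary has the RIP$(N,\delta)$ if
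$$
(1-\delta)\sum c_i^2\le\Big\|\sum c_ig_i\Big\|^2\le(1+\delta)\sum c_i^2
$$
for any at most $N$ distinct $g_i\in\D$. If this holds for all $N$, we call $\D$ a {\it $\delta$-Riesz basis}. In that case $M(\D)\le\delta$.

Fix a natural number $s$ and $t\in(0,1]$. The following algorithm was introduced in \cite{LT2}.

{\bf WSGA($s,t$).} Put $f_0:=f$. For $m\ge1$ proceed as follows.
\begin{itemize}
\item[(1)] Select a set $I_m\subset\D$ of $s$ elements such that
$$
\min_{g\in I_m}|\ip{f_{m-1}}{g}|\ge t\sup_{g\in\D\setminus I_m}|\ip{f_{m-1}}{g}|.
$$
\item[(2)] Let $f_m$ be $f_{m-1}$ minus its orthogonal projection onto the span of $I_m$.
\item[(3)] Take $f-f_m$ as the approximant.
\end{itemize}
For $s=1$ this is the Weak Greedy Algorithm (WGA), and for $s=t=1$ it is the Pure Greedy Algorithm (PGA), or matching pursuit.

Let $\gamma(m,t)\le 1$ be the worst error of $m$ iterations of the WGA on $A_1(\D)$, over all dictionaries. It is proved in \cite[Theorem 1.1]{LT2} that, for $M:=M(\D)\le(2s)^{-1}$ and $f\in A_1(\D)$,
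\begin{equation}\label{LT}
\|f_m\|\le Ct^{-1}s^{-1/2}\gamma(m-1,rt),\qquad r:=\Big(\frac{1-Ms}{1+Ms}\Big)^{1/2}.
\end{equation}
The last factor in \eqref{LT} is far from $m^{-1/2}$. Lower bounds for it were given in \cite{LiT}, and Klusowski and Siegel \cite{KS} showed that the exponent for the PGA is $0.182\ldots$.

Better results are known for special dictionaries. For an orthonormal basis it is elementary that the WGA satisfies $\|f_m\|\le t^{-1}\sigma_m(f)$. Under the RIP the orthogonal algorithms satisfy $\|f_{Ck}\|\le C\sigma_k(f)$; see Zhang \cite{Z} for $t=1$ and Temlyakov \cite{T} for all $t$. For the PGA, Livshitz \cite{L} obtained optimal rates on $\ell_q$-classes, $1\le q<2$, when $\sup_g\sum_{g'\ne g}|\ip{g}{g'}|<1/3$. This condition is much stronger than the RIP. The closest work is that of Luo, Spindler and Kueck \cite{LSK}. Under a sparse eigenvalue condition they bound the squared error of the PGA on $k$-sparse elements by $C(k/(k+m))^\zeta\|f\|^2$, where $\zeta$ approaches $1.19$ for nearly orthogonal systems. This leads to the following question.

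{\bf Problem.} Which rates of best approximation does the WSGA($s,t$) realize for all dictionaries with a sufficiently small restricted isometry constant?

For $0<q<2$ put
$$
\mu_q:=\max_{k=1,2,\dots}\frac{k^{q-1}}{k+1}.
$$
For $0<t<1$ the equation
\begin{equation}\label{eq}
(1-t)^q+2\mu_q(1-t)t^{q-1}=1
\end{equation}
has exactly one root $q(t)\in(0,2)$ (see Lemma \ref{root}). Define
$$
p(t):=\frac1{q(t)}-\frac12,\qquad p(1):=\infty.
$$
The function $p(t)$ increases continuously from $0$ to $\infty$. Since $\mu_q=1/2$ for $q\le\log_23$, we have $p(1/2)=1/2$. Numerically, $p(1/4)\approx0.151$ and $p(3/4)\approx3.25$.

We prove the following two theorems.

\begin{thm}\label{upper}
Let $t\in(0,1]$ and $0<p<p(t)$. There exist $\delta>0$ and $C$, depending only on $t$ and $p$, with the following property. If $\D$ has the RIP$(2sm,\delta)$, then for every $f\in H$ and every realization of the WSGA($s,t$),
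\begin{equation}\label{leb}
\|f_m\|\le C\max_{0\le l\le m}\Big(\frac{l+1}{m}\Big)^p\sigma_{sl}(f).
\end{equation}
\end{thm}

\begin{thm}\label{lower}
Let $t\in(0,1)$, $p>p(t)$ and $\delta\in(0,1)$. There exists $c>0$ with the following property. For every $s$ there are a $\delta$-Riesz basis $\D$, a finite linear combination $f\in A_1(\D)$ of its elements, and a realization of the WSGA($s,t$) such that
$$
\|f_m\|\ge cs^{-1/2}m^{-p},\qquad m=1,2,\dots.
$$
\end{thm}

Thus $p(t)$ is the saturation order of the algorithm. Every rate $\sigma_k(f)=O(k^{-p})$ with $p<p(t)$ is realized, while no rate with $p>p(t)$ is guaranteed even for sparse $f$. For $t<1$ the order stays finite as $\delta\to0$, although it is infinite at $\delta=0$. In the setting of \eqref{LT} we obtain the following.

\begin{cor}\label{A1}
Let $0<p\le1/2$ and $p<p(t)$. There exist $\delta>0$ and $C$, depending only on $t$ and $p$, such that if $\D$ has the RIP$(2sm,\delta)$ and $M(\D)\le(2s)^{-1}$, then the WSGA($s,t$) gives
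$$
\|f_m\|\le Cs^{-1/2}m^{-p},\qquad f\in A_1(\D).
$$
In particular, for $t>1/2$ the error is at most $C(sm)^{-1/2}$. For $t<1/2$ no exponent above $p(t)<1/2$ is possible, however small $\delta$ is.
\end{cor}

So for $t>1/2$ the cheaper algorithm has the same optimal order on $A_1(\D)$ as the orthogonal one. We do not decide the borderline case $p=p(t)$, and we do not compute the exponent for a fixed $\delta$.

Equation \eqref{eq} has a simple meaning. A step with coefficient $c$ lowers the squared error by $c^2$. If it reduces a coefficient of the residual from $1$ to $1-t$, the sum of squared coefficients drops by $t^2+2t(1-t)$, which leaves a surplus $2t(1-t)$. Raising a zero coefficient to $kt$ by $k$ steps of size $t$ uses up a surplus $k(k+1)t^2$. Equation \eqref{eq} says that the most profitable exchange of this kind preserves the sum of $q$th powers of the coefficients.

The use of such a sum as a potential goes back to Livshitz \cite{L}. Under the RIP it need not decrease at each step, and we control a modification of it over long runs of steps. The proof of Theorem \ref{lower} transfers the surplus by a Hilbert matrix, which has small norm and a large triangular part. This classical device underlies Menshov's example and the results of \cite{KP}. Oswald \cite{O} used the same effect to slow down the Gauss--Seidel method.

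\section{Weak Super Greedy Algorithm with Growing Step Size}

In \cite{LT2} a comparison of upper bounds suggested that selecting many elements at once may be more accurate, and not only cheaper. The order $p(t)$ does not depend on $s$. We now show that the order does improve if the step size grows fast enough.

Let $\mathbf s=\{s_m\}$ be a sequence of natural numbers and put $N_m:=s_1+\dots+s_m$.

{\bf WSGA($\mathbf s,t$).} Proceed as in the WSGA($s,t$), but select $s_m$ elements at the $m$th iteration.

\begin{thm}\label{grow}
Let $t,\eps\in(0,1]$ and $p>0$. Suppose that $\eps N_{m-1}\le s_m\le N_{m-1}/\eps$ for $m\ge2$. There exist $\delta=\delta(t,p,\eps)>0$ and $C=C(t,p,\eps,s_1)$ such that, if $\D$ has the RIP$(2N_m,\delta)$, then for all $f\in H$ the WSGA($\mathbf s,t$) gives
\begin{equation}\label{leb2}
\|f_m\|\le C\max_{0\le k\le N_m}\Big(\frac{k+1}{N_m}\Big)^p\sigma_k(f).
\end{equation}
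\end{thm}

\begin{thm}\label{slow}
Suppose that $s_m=o(N_m)$, and let $t<1$, $p>p(t)$ and $\delta\in(0,1)$. There is no constant $C$ for which \eqref{leb2} holds for all $\delta$-Riesz bases, all $f$, all $m$ and all realizations of the WSGA($\mathbf s,t$).
\end{thm}

For illustration take $t=1/4$, a small $\delta$ and $f\in A_1(\D)$. After $N$ iterations the WGA may have an error of order at least $N^{-0.16}$. With $s_m=2^m$ the super greedy algorithm has error $O(N^{-1/2})$ with $N$ terms, and it needs only about $\log_2N$ iterations.

The proof of Theorem \ref{grow} is related to the identification argument for CoSaMP \cite{NT}. Geometric growth of the active set also appears in adaptive wavelet methods \cite{GHS}.

\section{Proofs}

Throughout, $p$ and $q$ are related by $p=1/q-1/2$, and $\mu:=\mu_q$. Put
$$
\Gamma_q(x):=(x-1)^q+2\mu(x-1)-x^q,\qquad x\ge1.
$$
The left side of \eqref{eq} equals $1+t^q\Gamma_q(1/t)$.

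\begin{lem}\label{root}
The function $\Gamma_q$ has a unique zero $T=T_q$. It is negative before $T$ and positive after $T$. If $k$ attains the maximum in the definition of $\mu_q$, then $k<T$. The map $q\mapsto T_q$ is an increasing bijection of $(0,2)$ onto $(1,\infty)$.
\end{lem}

\begin{proof}
We have $\Gamma_q(1)=-1$ and $\Gamma_q(x)\to\infty$. The function is increasing for $q\le1$ and convex for $q>1$. This gives the first two assertions. Since $k^q=\mu k(k+1)$ and $(k-1)^q\le\mu(k-1)k$, we get $\Gamma_q(k)\le-2\mu$, so $k<T$.

Let $t=1/T_q$ and $q'<q$. Since $kt<1$, the left side of \eqref{eq} at $q'$ is at least
$$
(1-t)^{q'}+\frac{2(1-t)}{tk(k+1)}(kt)^{q'}>(1-t)^{q}+\frac{2(1-t)}{tk(k+1)}(kt)^{q}=1.
$$
Hence $T_{q'}<T_q$. The zero is continuous in $q$, because $\mu_q$ is continuous and $\Gamma_q$ changes sign. Finally, for $x>1$ we have $\Gamma_q(x)\to x-1$ as $q\to0$ and $\Gamma_q(x)\to-1$ as $q\to2$.
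\end{proof}

Consequently $p<p(t)$ is equivalent to $tT>1$, and $p>p(t)$ is equivalent to $tT<1$.

\medskip
\noindent{\bf Proof of Theorem \ref{upper}.} We first construct a potential for one coefficient. For real numbers $c_1,\dots,c_n$ write $d:=\sum c_l$ and $Q:=\sum c_l^2$.

\begin{lem}\label{ideal}
There is an even continuous function $v$ such that $v(0)=0$, the ratio $v(x)/x^q$ is nonincreasing on $(0,\infty)$ and equals $1$ for large $x$, and
\begin{equation}\label{id}
v(x-d)-v(x)+\mu(2xd-d^2-Q)<0
\end{equation}
whenever $|x|\le T$, $n\ge1$ and all $|c_l|>1$.
\end{lem}

\begin{proof}
Put $y:=x-d$ and $W(x):=v(x)-\mu x^2$. Then \eqref{id} reads $W(y)-W(x)<\mu Q$.

{\it Case $q\le1$.} Here $\mu=1/2$ and $T\le2$. Take $v(x)=|x|^q$ and assume $x\ge0$. For $n=1$ the left side of \eqref{id} is $F:=|y|^q-x^q+y(x-y)$.

If $y>x+1$, then $F<y^q-y<0$. Let $y=-w\le0$, so that $x+w>1$. For $w\ge1$ we get $F<w^q-w\le0$. For $w<1$ we have $x^q>1-w$, so $F<1-(1-w)-w=0$. Finally let $0<y<x-1$. On $(0,x-1]$ we have $\partial F/\partial y=qy^{q-1}+x-2y>0$, so $F<\Gamma_q(x)\le0$.

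For $n\ge2$ we have $\mu Q>1$. Concavity gives $|y|^q\le1-q/2+qy^2/2$, so $W(y)\le1-q/2$. It remains to check that $W\ge-q/2$ on $[0,T]$. The function $W$ is nonnegative on $[0,\sqrt2]$ and decreases on $[1,\infty)$. If $T>\sqrt2$, then $e^{-1}<T-1\le1$, and $\Gamma_q(T)=0$ gives
$$
W(T)=W(T-1)-\tfrac12\ge\tfrac12\big((T-1)^q-1\big)\ge\tfrac12(e^{-q}-1)\ge-q/2.
$$

{\it Case $q>1$.} Put $W_0(z):=z^q-\mu z^2$ and $\omega(z):=z^{q-1}/(z+1)$. The function $\omega$ increases up to $z_0:=(q-1)/(2-q)$ and then decreases. Thus $\{\omega\ge\mu\}=[a,b]$ with $0<a\le z_0\le b$. By the definition of $\mu$, one endpoint is an integer and no integer lies inside. Hence $1\le b\le a+1$. The function
$$
P_0(z):=W_0(z)-\mu z=z(z+1)(\omega(z)-\mu)
$$
is nonnegative on $[a,b]$, and it is nonpositive and decreasing on $[b,\infty)$. Let $P$ be the $1$-periodic function equal to $P_0$ on $[a,b]$ and to $0$ on $[b,a+1]$. It is continuous and nonnegative, and it vanishes at the integers. Define the even function $W$ by
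$$
W(x):=\mu x+P(x)\quad(0\le x\le b),\qquad W(x):=W_0(x)\quad(x\ge a),
$$
and put $v:=W+\mu x^2$. We verify four properties on $[0,\infty)$.

(i) {\it The ratio $v(x)/x^q$ is nonincreasing.} It equals $1$ for $x\ge a$. Let $x<a$. Where $P=0$, the ratio is $\mu/\omega(x)$, which decreases. Where $z=x+j\in[a,b]$ for an integer $j\ge1$, differentiation gives
$$
xv'(x)-qv(x)=(x-z)\big((2-q)\mu x+qP_0(z)/z\big)\le0.
$$

(ii) {\it $W'\le2\mu$.} Each value of $W'$ is either $\mu$ or $W_0'(z)=q\omega(z)(z+1)-2\mu z$ for some $z$. So it suffices to show $q\omega(z_0)\le2\mu$. The interval $[z_0,z_0+1]$ contains an integer, so $\mu\ge\omega(z_0+1)$. With $u:=q-1$,
$$
\frac{q\,\omega(z_0)}{\omega(z_0+1)}=(1+u)(2-u)u^u\le\big(2+u(1-u)\big)e^{-u(1-u)}\le2.
$$

(iii) {\it For some $x_*\in(b,T-1)$, the function $W$ increases on $[0,x_*]$ and is decreasing and concave on $[x_*,\infty)$.} For $z\in[a,b]$ we have $z\le z_0+1=1/(2-q)$, so $W_0'(z)\ge\mu(q-(2-q)z)>0$. The function $W_0'$ is concave and vanishes at $0$. Let $x_*>b$ be its other zero. Since $W_0''>-2\mu$,
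$$
\Gamma_q(x_*+1)=W_0(x_*)-W_0(x_*+1)-\mu<0,
$$
and hence $x_*+1<T$.

(iv) {\it $W(x+1)-W(x)\le\mu$.} For $x\le b$ this follows from the periodicity of $P$ and the inequality $W(y)\le\mu y+P(y)$, valid for all $y\ge0$. For $x\ge b$ it holds because $P_0$ decreases.

Put $\widetilde W(x):=W(\min(|x|,T))\ge W(x)$. We claim that for all real $x,y$ with $c:=|x-y|\ge1$,
\begin{equation}\label{one}
\widetilde W(y)-\widetilde W(x)\le\mu(2c-1).
\end{equation}
Assume $x\ge0$. By (iii), the function $(-\widetilde W')_+$ is nondecreasing on $[0,T]$, vanishes beyond $T$, and has integral $W(T-1)-W(T)=\mu$ over $[T-1,T]$. So for $|y|\le x$ the left side of \eqref{one} is at most $\mu c$. If $|y|>x\ge x_*$, it is nonpositive. Now let $|y|>x$ and $x<x_*$. For $y>0$, \eqref{one} follows from (iv) and (ii). For $y<0$, use $\widetilde W(x)\ge0$, $|y|\le c$, the bound $W\le W(1)=\mu$ on $[0,1]$, and (ii).

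Summing \eqref{one} over the $n$ steps gives $W(y)-W(x)\le\mu\sum(2|c_l|-1)<\mu Q$ for $|x|\le T$.
\end{proof}

We need a version of \eqref{id} that tolerates errors.

\begin{lem}\label{robust}
Let $\tau>1$. There are $\kappa\in(0,1/2]$, $K$ and an even function $V$ such that $|x|^q\le V(x)\le K|x|^q$, the ratio $V(x)/x^q$ is nonincreasing on $(0,\infty)$, and
\begin{equation}\label{rob}
V(e-d)-V(e)+\mu\big(2rd-(1-\kappa)(d^2+Q)\big)\le K\Delta
\end{equation}
for all $e\in\R$, $|r|\le T$, $n\ge0$ and $c_1,\dots,c_n\in\R$. Here
$$
\Delta:=(r-e)^2+\sum_l(\tau-|c_l|)_+^2.
$$
\end{lem}

\begin{proof}
The case $n=0$ is trivial. For $K\ge2$ take $\kappa=1/K$ and $V=\min(v,K|x|^q)$. Then $V\to v$ uniformly as $K\to\infty$. Suppose that for every integer $K$ there are data with $n\ge1$ violating \eqref{rob}. We have $V(x)\le|x|^q+C$, $q<2$ and $e^2\le2T^2+2\Delta$. So the left side of \eqref{rob} is at most $C(1+\Delta)-\mu Q/2$, with $C$ independent of $K$. Hence $\Delta\to0$ and $Q$ is bounded. Then $n$ is bounded as well, and a subsequence of the data converges. In the limit $e=r$, $|c_l|\ge\tau>1$, and the left side of \eqref{id} at $x=r$ is nonnegative. This contradicts Lemma \ref{ideal}.
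\end{proof}

For a finitely supported vector $x=(x_g)_{g\in\D}$ write $\Phi x:=\sum x_gg$. Norms of coefficient vectors are Euclidean unless marked otherwise.

\begin{prop}\label{K}
Let $tT>1$. There exist $\delta>0$ and $C$, depending only on $q$ and $t$, such that the following holds. If $f=\Phi x+h$, the vector $x$ has at most $k$ nonzero entries, and $\D$ has the RIP$(k+sm,\delta)$, then
$$
\|f_m\|\le C\big(\|h\|+(sm)^{-p}\|x\|_q+m^{-p}\|f\|\big).
$$
\end{prop}

\begin{proof}
Assume $f\ne0$. Choose $\eta\in(0,1/2]$ with $\tau:=tT(1-\eta)>1$, and take $\kappa,K,V$ from Lemma \ref{robust}. Let $\delta\le\kappa/4$. The constants below do not depend on $\delta$.

Let $\Lambda$ consist of the support of $x$ and the elements selected in the first $m$ iterations. All coefficient vectors are indexed by $\Lambda$. The Gram matrix $G$ of $\Lambda$ satisfies $\|G-I\|\le\delta$. Write $f_{n-1}-f_n=\Phi c^n$ with $c^n$ supported on $I_n$, and put
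$$
e^n:=x-c^1-\dots-c^n,\qquad r^n:=(\ip{f_n}{g})_{g\in\Lambda}.
$$
Then $f_n=\Phi e^n+h$, and therefore
\begin{equation}\label{re}
\|r^n-e^n\|\le2\delta\|f_n\|+2\|h\|.
\end{equation}
Also $r^n=r^{n-1}-Gc^n$, the vector $r^n$ vanishes on $I_n$, and $\|f_{n-1}\|^2-\|f_n\|^2=\ip{Gc^n}{c^n}$.

{\it Step 1. Epochs.} Put $u_j:=2\|f\|s^{-1/2}(1-\eta)^j$. Call a time $n\in[0,m]$ {\it $j$-regular} if
$$
\|(|r^n|-Tu_j)_+\|\le u_j\sqrt s.
$$
Let $n_j$ be the first such time. Then $0=n_0\le n_1\le\cdots$. If $n_j$ exists for every $j$, then some $r^n$ vanishes, and \eqref{re} gives $\|f_m\|\le C\|h\|$. Otherwise let $J$ be the last index for which $n_j$ exists.

Epoch $j<J$ consists of the iterations $n_j<n\le n_{j+1}$, and epoch $J$ of the iterations $n_J<n\le m$. An epoch may be empty. Call an iteration $n$ of epoch $j$ {\it inner} if the time $n$ is not $(j+1)$-regular. Only the last iterations of the epochs $j<J$ are not inner. We claim that an inner iteration of epoch $j$ satisfies
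\begin{equation}\label{inner}
\sum_{i\in I_n}(\tau u_j-|c^n_i|)_+^2\le T^2\delta^2\|c^n\|^2,\qquad\|c^n\|\ge u_j\sqrt s/2.
\end{equation}
Suppose first that $|r^{n-1}_i|\ge\tau u_j$ on all of $I_n$. Then \eqref{inner} follows from $\|c^n-r^{n-1}|_{I_n}\|\le\delta\|c^n\|$. Otherwise the greedy step gives $|r^{n-1}_i|<\tau u_j/t=Tu_{j+1}$ off $I_n$. Hence $\|(|r^n|-Tu_{j+1})_+\|\le\delta\|c^n\|$. As the iteration is inner, $\delta\|c^n\|>u_{j+1}\sqrt s$, and \eqref{inner} follows again.

For an iteration that is not inner we bound the sum in \eqref{inner} by $\tau^2su_j^2$.

{\it Step 2. The potential over one epoch.} For $j\le J$ put
$$
a_j:=\|f_{n_j}\|^2,\qquad A_j:=u_j^{q-2}a_j,\qquad B_j:=u_j^{q-2}\|h\|^2+su_j^q,
$$
$$
\Psi_j:=u_j^q\sum_{i\in\Lambda}V(e^{n_j}_i/u_j).
$$
Let $\bar r$ be $r^{n_j}$ truncated to $[-Tu_j,Tu_j]$. Regularity and \eqref{re} give
\begin{equation}\label{bar}
\|\bar r-r^{n_j}\|\le u_j\sqrt s,\qquad u_j^{q-2}\|\bar r-e^{n_j}\|^2\le C(\delta^2A_j+B_j).
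\end{equation}
For $e=e^{n_j}$ we have $e_i^2\le(2Tu_j)^{2-q}|e_i|^q+4(\bar r_i-e_i)^2$. So for small $\delta$,
\begin{equation}\label{APsi}
A_j\le C_1(\Psi_j+B_j).
\end{equation}

Let $j<J$. Put $d:=\sum c^n$ and $Q:=\sum\|c^n\|^2$, with the sums taken over epoch $j$. Computing the decrease of the squared error in two ways, we get
$$
a_j-a_{j+1}=\sum\ip{Gc^n}{c^n}=2\ip{r^{n_j}}{d}-\ip{Gd}{d}.
$$
Thus $(a_j-a_{j+1})/2\le Q\le2a_j$ and $2\ip{r^{n_j}}{d}\ge(1-\delta)(\|d\|^2+Q)$. By \eqref{bar},
\begin{equation}\label{energy}
2\ip{\bar r}{d}-(1-\kappa)(\|d\|^2+Q)\ge\frac\kappa2Q-\frac4\kappa su_j^2.
\end{equation}
For each $i\in\Lambda$ apply \eqref{rob} to $e^{n_j}_i/u_j$, $\bar r_i/u_j$ and the numbers $c^n_i/u_j$, where $n$ runs over the iterations of the epoch with $i\in I_n$. Multiply by $u_j^q$ and sum over $i$. By the monotonicity of $V(x)/x^q$, replacing $u_j$ by $u_{j+1}$ does not increase the potential. So \eqref{inner}, \eqref{bar} and \eqref{energy} yield
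\begin{equation}\label{pot}
\Psi_{j+1}-\Psi_j+\beta(A_j-\theta A_{j+1})\le C_2(\delta^2A_j+B_j),
\end{equation}
where $\theta:=(1-\eta)^{2-q}<1$ and $\beta:=\min(\mu\kappa/4,\,1/(2C_1))$. Here we used $A_j-\theta A_{j+1}=u_j^{q-2}(a_j-a_{j+1})\ge0$.

{\it Step 3. Summation.} Choose $\delta$ so small that $C_2\delta^2\le\beta(1-\theta)/2$. Summing \eqref{pot} over $j<J$ gives
$$
\Psi_J+\frac{\beta(1-\theta)}2\sum_{j<J}A_j\le\Psi_0+\beta A_J+C_2\sum_{j<J}B_j.
$$
By \eqref{APsi}, $\beta A_J\le(\Psi_J+B_J)/2$. Summing the two geometric series in $\sum B_j$, and using \eqref{APsi} again, we obtain
$$
\sum_{j\le J}A_j\le C\big(X+u_J^{q-2}\|h\|^2\big),\qquad X:=\|x\|_q^q+su_0^q.
$$
If $u_J^{q-2}\|h\|^2\ge X$, then $\|f_m\|^2\le a_J\le C\|h\|^2$.

Otherwise $\sum A_j\le CX$. By \eqref{inner}, epoch $j$ has at most $8A_ju_j^{-q}/s$ inner iterations. The remaining iterations number at most $J\le C(u_0/u_J)^q$. Therefore $sm\le CXu_J^{-q}$, and
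$$
\|f_m\|^2\le a_J\le CXu_J^{2-q}\le CX^{2/q}(sm)^{-2p}.
$$
It remains to note that $X^{1/q}\le C(\|x\|_q+s^p\|f\|)$.
\end{proof}

We now derive \eqref{leb}. Fix $p'\in(p,p(t))$, with the corresponding $q'$. Let $\Omega$ be any number larger than the maximum in \eqref{leb}. Choose $x$ with at most $sm$ nonzero entries and $\|f-\Phi x\|\le\Omega$. Let $0\le l\le m$. Comparing $x$ with a near-best $sl$-term approximant and using the RIP$(2sm,\delta)$, we see that $x$ without its $sl$ largest entries has norm at most $C\Omega(m/(l+1))^p$. Split the entries of $x$, in decreasing order of modulus, into groups of sizes $s,2s,4s,\dots$. H\"older's inequality gives
$$
\|x\|_{q'}^{q'}\le C\sum_{j:\,2^j\le m}\big((s2^j)^{p'}\,\Omega\,m^p2^{-jp}\big)^{q'}\le C\big((sm)^{p'}\Omega\big)^{q'}.
$$
Also $m^{-p'}\|f\|\le\Omega$. Proposition \ref{K} with the exponent $p'$ now gives $\|f_m\|\le C\Omega$. \hfill$\Box$

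\medskip
\noindent{\bf Proof of Corollary \ref{A1}.} By \eqref{LT} with $m=1$, $\|f_1\|\le Ct^{-1}s^{-1/2}$. For $l\ge2$ we have $\sigma_{sl}(f_1)\le\sigma_{s(l-1)}(f)$. So $\sigma_{sl}(f_1)\le C(t)(s(l+1))^{-1/2}$ for all $l\ge0$. For $m\ge2$ apply Theorem \ref{upper} to $f_1$ with $m-1$ iterations. The last assertion follows from Theorem \ref{lower} with $\delta\le(2s)^{-1}$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{lower}.} The next lemma shows that a move with zero total surplus can be realized by a small perturbation of the identity matrix. The index $A=0$ belongs to an auxiliary block that starts and stops the process.

\begin{lem}\label{gadget}
Let $x_A,c_A$, $A=1,\dots,\nu$, satisfy
$$
c_A\ne0,\qquad|x_A|,\ |c_A|,\ |x_A-c_A|\le1,\qquad\sum_{A=1}^\nu c_A(x_A-c_A)=0.
$$
Put $x_0:=c_0:=1$ and let $\eps>0$. For all large even $n$ there are a symmetric matrix $E$ on $\{0,\dots,\nu\}\times\Z_n$ and an ordering of this set with the following properties.
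\begin{itemize}
\item[(a)] $\|E\|\le\eps$, and the $\ell_1$-norms of the rows are bounded independently of $n$.
\item[(b)] The $n\times n$ blocks $E_{AA}$ vanish, and every block $E_{AB}$ has zero row sums.
\item[(c)] Start from $e_{(A,a)}=x_A$ and replace $x_A$ by $x_A-c_A$ at one index at a time, in the given order. Then $r:=(I+E)e$ always satisfies $\|r\|_\infty\le1+\eps$, and $r_{(A,a)}=c_A$ just before the move at $(A,a)$.
\end{itemize}
\end{lem}

\begin{proof}
For $\nu=0$ take $E=0$. Otherwise let $c=(c_A)_{A\ge1}$ and $\xi=(c_A-x_A)_{A\ge1}$. These vectors are orthogonal. So $Y:=(c\xi^{\top}-\xi c^{\top})/\|c\|^2$ is antisymmetric and $Yc=-\xi$.

Fix a large $L$, put $H_L:=\sum_{j\le L}1/j$, and let $n>2L$. Define $\phi_0$ on $\Z_n$ by
$$
\phi_0(l)=\phi_0(1-l):=\frac1{H_L}\sum_{j=l}^L\frac1j\qquad(1\le l\le L),
$$
and by zero elsewhere. Its mean $\bar\phi$ is $O_L(1/n)$. Put
$$
\phi:=\frac{\phi_0-\bar\phi}{1-\bar\phi},\qquad\psi(l):=\phi(l)-\phi(l+1).
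$$
Then $\phi$ has mean zero, $\phi(1)=1$, $-O_L(1/n)\le\phi\le1$ and $\|\phi\|_1=O_L(1)$. The function $\psi$ is odd. It equals $1/((1-\bar\phi)H_Ll)$ for $1\le|l|\le L$ and vanishes elsewhere. The sums $\sum_{l\le L}l^{-1}\sin lx$ are uniformly bounded, so convolution with $\psi$ has norm $O(1/H_L)$.

Let $\chi$ equal $1$ on one half of $\Z_n$ and $-1$ on the other half. For $A,B\ge1$ set
$$
E_{(A,a),(B,b)}:=\psi(a-b)Y_{AB},\qquad E_{(A,a),(0,b)}=E_{(0,b),(A,a)}:=-\frac2n\,\xi_A\phi(a)\chi(b),
$$
and put $E_{00}:=0$. This matrix is symmetric and satisfies (b). Its norm is $O(1/H_L)+O_L(n^{-1/2})$, and its rows are bounded in $\ell_1$. So (a) holds if we choose first $L$ and then $n$ large.

Order the moves as follows. First take the indices $(0,b)$ with $\chi(b)=1$. Then take the layers $a=1,\dots,n$ in turn, where layer $a$ consists of $(1,a),\dots,(\nu,a)$. Finally take the indices $(0,b)$ with $\chi(b)=-1$.

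Initially $Ee=0$. During the first phase $(Ee)_{(A,a)}$, $A\ge1$, moves linearly from $0$ to $\xi_A\phi(a)$. After $l$ complete layers it equals
$$
\xi_A\phi(a)-(Yc)_A\sum_{b=1}^l\psi(a-b)=\xi_A\phi(a-l).
$$
An incomplete layer $l+1$ adds $O(1/H_L)$, and it adds nothing for $a=l+1$ because $\psi(0)=0$. Hence just before the move at $(A,l+1)$ we have $r_{(A,l+1)}=x_A+\xi_A=c_A$. During the last phase $(Ee)_{(A,a)}$ returns linearly from $\xi_A\phi(a)$ to $0$.

So at any time, up to an error $O(1/H_L)+O_L(1/n)$, the entry $r_{(A,a)}$ is $x_A+\vartheta\xi_A$ or $x_A-c_A+\vartheta\xi_A$ with $\vartheta\in[0,1]$. The first number lies between $x_A$ and $c_A$. The second is $(1-\vartheta)(x_A-c_A)$. Both have modulus at most $1$.

Finally, $(Ee)_{(0,b)}=O_L(1/n)$ at all times. This entry vanishes in the first and last phases, since then $e$ is constant on each block $A\ge1$ and $\phi$ has mean zero. This proves (c).
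\end{proof}

{\it Step 1. A schedule.} We have $tT<1$. Choose a rational $\tau\in(t,1/T)$ and let $k$ attain $\mu_q$. Put $\alpha:=1-\tau$ and $\beta:=k\tau$. By Lemma \ref{root}, $\beta<1$. Write $\tau=n_1/(n_1+n_2)$ with positive integers $n_1,n_2$, and put $Z:=n_1k(k+1)/2+k$. As $n_1,n_2\to\infty$ with $\tau$ fixed,
$$
\frac{Z-k}Z\alpha^q+\frac{n_2}Z\beta^q\longrightarrow1+\tau^q\Gamma_q(1/\tau)>1.
$$
Fix $n_1,n_2$ so that the left side, denoted by $\Theta$, exceeds $1$.

We describe a process on abstract {\it units}, each of which carries an amplitude. A {\it new} unit is one that has not been used before; its amplitude is $0$. A {\it round of level $\rho$} is a move as in Lemma \ref{gadget}, multiplied by $\rho$. It changes the amplitudes of $\nu+1$ units from $\rho x_A$ to $\rho(x_A-c_A)$. We use two operations of level $\rho$.

A {\it deletion} is a round with $\nu=0$. It changes the amplitude of one unit from $\rho$ to $0$.

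An {\it exchange} takes $Z$ units of amplitude $\rho$ and $n_2$ new units, and consists of $k$ consecutive rounds. Round $j$ involves the following units:
\begin{itemize}
\item $jn_1$ of the $Z$ units, with $x_A=1$ and $c_A=\tau$;
\item all $n_2$ added units, with $x_A=(j-1)\tau$ and $c_A=-\tau$;
\item one more of the $Z$ units, as the auxiliary unit $A=0$.
\end{itemize}
Each of the $Z$ units is used once. The balance condition of Lemma \ref{gadget} holds, since $jn_1\tau(1-\tau)=n_2j\tau^2$. The exchange leaves $Z-k$ units of amplitude $\alpha\rho$ and $n_2$ units of amplitude $\beta\rho$. In all rounds $|c_A|\ge\tau$.

Call a set of $Z^D$ units of equal amplitude $\rho$ a {\it group}. Split a group into sets of $Z$ units and apply an exchange to each set. Repeat this with the resulting units of equal history, for $D$ generations in all. The cardinalities are always divisible by $Z$ when required. We end with
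$$
K_i:=\binom Di(Z-k)^in_2^{D-i}
$$
units of amplitude $\gamma_i\rho$, where $\gamma_i:=\alpha^i\beta^{D-i}$ and $0\le i\le D$. Moreover $\sum_{i<D}K_i\gamma_i^q\ge Z^D(\Theta^D-1)$. Fix $D$ so large that $K_i\gamma_i^q\ge2Z^D$ for some $i<D$. For this $i$ put $\gamma:=\gamma_i$ and $R:=\lfloor K_i/Z^D\rfloor$. Then
\begin{equation}\label{R}
R\ge\gamma^{-q}>1.
\end{equation}
Form $R$ groups from these $K_i$ units, and delete all other units of the last generation.

Start with one group of amplitude $1$ and repeat this construction for every group that appears. Only finitely many operations have level above a given positive number. Perform the operations in nonincreasing order of level. This is consistent, since an operation produces only amplitudes below its level. During a round of level $\rho$ all amplitudes are at most $\rho$.

Since $i<D$, no member of a group belongs to any of the $R$ groups derived from it. Thus every unit takes part in at most $F:=k+2D+1$ rounds.

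{\it Step 2. The basis.} Take $\eps\le\delta/F$ with $1+2\eps\le\tau/t$. There are finitely many types of rounds, so Lemma \ref{gadget} applies to all of them with one large $n$.

Replace each unit by a copy of the index set $\Z_n^F$. In the $l$th round in which a unit $A$ takes part, the {\it slice} $(A,a)$ is the set of its indices with $l$th coordinate $a$. For a round $\pi$ with matrix $E$, define $E^\pi$ as follows. Its entry between an index in the slice $(A,a)$ and an index in the slice $(B,b)$ is $n^{1-F}E_{(A,a),(B,b)}$. Entries involving units outside the round are zero. Thus $E^\pi$ takes the means over slices and applies $E$ to them, and $\|E^\pi\|\le\eps$.

Put $G:=I+\sum_\pi E^\pi$. Every unit is in at most $F$ rounds, so $\|G-I\|\le F\eps\le\delta$. By (b), the restriction of $G$ to any one unit is the identity. Hence the columns $g_i$ of $G^{1/2}$ form a $\delta$-Riesz basis of $\ell_2$ with Gram matrix $G$. Let $f$ be the sum of the $g_i$ over the initial group.

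{\it Step 3. The realization for $s=1$.} Go through the rounds in the order of the schedule, and through the slices of each round in the order of Lemma \ref{gadget}. Select the elements of a slice one at a time. We show by induction that this is a realization of the WGA, and that in a round $\pi$ of level $\rho$ an element of the unit $A$ is subtracted with coefficient $\rho c_A$. Let $e$ be the coefficient vector of the current residual, so that $r=Ge$ lists its inner products with the basis.

Between two slices, the restriction of $e$ to any unit depends only on the coordinate used by $\pi$, and it is constant if the unit is not in $\pi$. For $\pi'\ne\pi$ all $\pi'$-slices of a unit then have the same mean. By (b), $E^{\pi'}e=0$. So $r$ is described by (c) on the units of $\pi$, and $r=e$ on all other units.

While a slice of the unit $A$ is being processed, $e$ differs from such a vector only on that slice, by at most $\rho$ in each entry. The elements of $A$ are orthonormal. So each of them has inner product exactly $\rho c_A$ with the residual when it is selected, and $0$ for the rest of the slice.

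Outside the slice, $e+E^\pi e$ is a convex combination of its values before and after the slice. For $\pi'\ne\pi$, the difference just described has mean of modulus at most $\rho/n$ on every $\pi'$-slice. By (a), the entries of $\sum_{\pi'\ne\pi}E^{\pi'}e$ are therefore $O(F\rho/n)$. For large $n$ we conclude that throughout the round
\begin{equation}\label{level}
\|r\|_\infty\le(1+2\eps)\rho\le\tau\rho/t,\qquad|r_i|\ge\tau\rho\ \text{ for the selected }i.
\end{equation}
This is the greedy condition with weakness $t$.

{\it Step 4. The error.} Let $j\ge1$, and consider the moment when exactly the operations of level greater than $\gamma^j$ have been completed. At that moment there are $R^j$ groups of amplitude $\gamma^j$. Their units were new at the start, so at least $R^j$ iterations have been made. By \eqref{R}, the squared error is at least $(1-\delta)R^j\gamma^{2j}\ge(1-\delta)R^{-2pj}$. The error is nonincreasing, so $\|f_m\|\ge cm^{-p}$ for all $m\ge1$.

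For general $s$, take the orthogonal sum of $s$ copies of this example and select the $s$ copies of each element together. This is a realization of the WSGA($s,t$) with error at least $cs^{1/2}m^{-p}$. Dividing the target by $sZ^Dn^F$ puts it into $A_1(\D)$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{grow}.} Fix $L$ with $(1+\eps)^L\ge5$. Let $1\le n\le m-L$, and write $f=\Phi x+h$, where $x$ has at most $N_n$ nonzero entries. We use the notation from the proof of Proposition \ref{K}. By \eqref{re},
$$
\|r^l-e^l\|\le\zeta:=2\delta\|f_n\|+2\|h\|,\qquad n\le l\le n+L.
$$
Let $S_n$ be the support of $e^n$, so that $|S_n|\le2N_n$, and put $S_l:=S_{l-1}\setminus I_l$ for $l>n$. Outside $S_l$, an entry of $e^l$ is either zero or unchanged since its last selection, at some time $l'\in(n,l]$. In the second case it equals the corresponding entry of $e^{l'}-r^{l'}$. So $e^l$ has norm at most $\sqrt L\,\zeta$ outside $S_l$.

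The iterations $n+1,\dots,n+L$ make at least $4N_n$ selections, while $\sum_l|I_l\cap S_{l-1}|\le2N_n$. Hence for one of them
$$
|I_l\setminus S_{l-1}|\ge s_l/2\ge\eps N_n/2.
$$
On the set $I_l\setminus S_{l-1}$ the vector $r^{l-1}$ has norm at most $(\sqrt L+1)\zeta$. By the greedy step,
$$
|r^{l-1}_i|\le t^{-1}(\sqrt L+1)\,\zeta\,(\eps N_n/2)^{-1/2},\qquad i\in S_l.
$$
Since $e^l=e^{l-1}$ on $S_l$ and $|S_l|\le 2N_n$, we get $\|e^l\|\le C(t,\eps)\zeta$. Taking the infimum over $x$ gives
$$
\|f_{n+L}\|\le C_3\big(\delta\|f_n\|+\sigma_{N_n}(f)\big),\qquad C_3=C_3(t,\eps).
$$
We have $N_{n+L}\le(1+1/\eps)^LN_n$. So for sufficiently small $\delta$,
$$
N_{n+L}^p\|f_{n+L}\|\le\tfrac12N_n^p\|f_n\|+CN_n^p\sigma_{N_n}(f).
$$
For $n\le L$ we have $N_n^p\|f_n\|\le C\sigma_0(f)$. Induction now gives \eqref{leb2}. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{slow}.} Take $p'\in(p(t),p)$ and the example of Theorem \ref{lower} for $s=1$ and $p'$. By \eqref{level}, there are numbers $\lambda_1\ge\lambda_2\ge\cdots$ such that before iteration $l$ all inner products have modulus at most $\lambda_l$, and the selected one has modulus at least $t\lambda_l$.

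Fix $m_0$ and take the orthogonal sum of $S$ copies of the example. For $l=1,\dots,m_0$ in turn, perform iteration $l$ in all copies, using blocks of the prescribed sizes $s_m$. If the last block for a given $l$ is incomplete, fill it with additional unit vectors orthogonal to everything else. Include these vectors in the basis, and in $f$ with coefficient $\lambda_l$. Each block is orthonormal and the $\lambda_l$ are nonincreasing, so we obtain a realization of the WSGA($\mathbf s,t$).

Since $s_m=o(N_m)$, only $o(S)$ vectors are added as $S\to\infty$. So for large $S$ the element $f$ has at most $C_4S$ nonzero coefficients and $\|f\|\le C_4\sqrt S$, where $C_4$ does not depend on $m_0$. At the end of the process $N_m\ge m_0S$ and $\|f_m\|\ge c\sqrt S\,m_0^{-p'}$. The maximum in \eqref{leb2} is at most $C_4^{p+1}\sqrt S\,m_0^{-p}$. Letting $m_0\to\infty$ completes the proof. \hfill$\Box$

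\end{document}
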